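\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Wealth Dynamics Over Many Inherited Traits: \\ Which Divisions Persist}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which divisions of a society can carry wealth inequality in the long run. We start from the model of Acharya et al., in which the admissions of a Bayesian university determine the wealth of the next generation, and replace its fixed populations by $d$ independent binary traits whose frequencies are bounded away from $0$ and $1$. The traits are unrelated to talent and visible to the university. Each is copied from parent to child with a positive probability of at most $r<1$, and is otherwise redrawn. Any of the $2^d$ trait profiles may be treated differently from the others.

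With Gaussian talent and wealth, the dynamics converge to a stable fixed point from almost every initial condition. Our main result is that under a fixed admission threshold, \emph{mean wealth at every stable fixed point depends on a number of traits that is bounded independently of $d$}. The effect of every other trait is exactly zero. This holds for every twice continuously differentiable update rule, and for a given bistable rule the largest possible number of relevant traits is $\exp(\Theta(1/(1-r)))$ as $r\to1$. When the number of seats is fixed instead, no such bound holds. For that case we show, in the Gaussian model, that a bounded number of traits and a \emph{single linear index} of the others explain all but an $\varepsilon$ share of the variance in mean wealth. Finally, we determine exactly when demographic parity on all groups defined by $k$ traits guarantees long-run equality at every capacity.
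\end{abstract}

\section{Introduction}

Models of persistent inequality usually begin by naming two groups, and then ask whether a gap between them can last. An institution that selects people sees much more than one group label. It sees surnames, neighborhoods, accents, schools and many other attributes that run in families. Any combination of these can come to predict wealth, and once it does, a rational institution will act on it and may thereby keep the prediction true. Which of these self-confirming divisions can survive?

We study this question in the model of \citet{AAKRZ}. An applicant has a type (talent) and a wealth, and takes a test that reflects both. A university that values both combines the score with what it knows about the applicant's population. The share of a population that it admits becomes that population's mean wealth one generation later. \citet{AAKRZ} show that this feedback can hold two equally talented populations at different levels of wealth forever. Their populations are given in advance, are inherited perfectly, and do not compete for seats. They propose reading a population as a class of applicants whom the university cannot tell apart, and they list the absence of capacity constraints as a limitation.

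We follow that reading. Each applicant has $d$ independent binary traits, none of them very rare, and each trait profile is a population. A child copies each trait from the parent with probability at most $r<1$, so families move between populations over time. The state of society is a function $\mu$ that assigns a mean wealth to each of the $2^d$ profiles. In the Gaussian model, almost every initial state converges to a stable fixed point (Theorem~\ref{thm:conv}). Our results describe these fixed points.

\begin{enumerate}
\item \textbf{A Fixed Threshold Leaves Few Markers.} At every stable fixed point, each trait either has no effect at all or has an effect bounded below independently of $d$. As a result, $\mu$ is a function of a bounded number of traits, which we call \emph{markers} (Theorem~\ref{thm:junta}). This holds for any $C^2$ update rule. For a given rule the bound is exponential in $1/(1-r)$, the expected number of generations before a trait of heritability $r$ is redrawn. This dependence is correct for every bistable rule (Theorem~\ref{thm:lower}).

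\item \textbf{Scarce Seats Add One Index.} In the Gaussian model with a fixed number of seats, arbitrarily many traits can matter (Claim~\ref{clm:index}). However, up to an arbitrarily small share of the variance, all but boundedly many of them act through one weighted sum (Theorem~\ref{thm:capacity}).

\item \textbf{Parity Constraints Have a Sharp Threshold.} In the same model, suppose that all groups defined by at most $k$ traits must be admitted at the same rate. This guarantees long-run equality at every capacity if and only if the $k+1$ largest heritabilities and the maximal slope of the update rule have product at most $1$ (Theorem~\ref{thm:parity}).
\end{enumerate}

The first two results have a common explanation. Imperfect inheritance shrinks a wealth gap along trait $i$ by its heritability $r_i$ in each generation. For the gap to last, the feedback must enlarge it by $1/r_i$. If the gap is small, the feedback is nearly linear across it. It then also enlarges a disturbance that has the same shape as the gap but affects carriers and non-carriers of the trait alike. That disturbance is not diluted when trait $i$ is redrawn, so it grows. Only gaps large enough to saturate the feedback avoid this instability. A capacity constraint lets the admission threshold adjust, which can suppress one growing disturbance and no more.

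\subsection{Discussion and Limitations}

Our results give a reason to expect a small number of populations even when institutions have very detailed data. Under a fixed threshold, the limiting society splits into a bounded number of groups with equal mean wealth inside each. History decides which traits become markers. Scarcity matters in a qualitative way: in our model, an advantage assembled from many individually negligible attributes can be stable when seats are limited, and cannot be when the threshold is fixed.

The model is stylized. Traits are binary, independent and beyond an individual's control, and each child has one parent. As in \citet{AAKRZ}, one number summarizes the wealth of a population. Theorems~\ref{thm:junta} and~\ref{thm:lower} allow general update rules, while the other theorems are stated for the Gaussian one. Our bounds do not depend on $d$, but they are numerically large, and we do not bound the time needed to approach an unequal fixed point.

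\subsection{Related Work}

The theory of statistical discrimination goes back to \citet{Phelps} and \citet{Arrow}. \citet{CL} and \citet{MN} obtain unequal equilibria between two identical groups, and \citet{BLS} study how social integration affects the stability of such outcomes. \citet{MP} and \citet{PS} show that a payoff-irrelevant attribute can acquire value in equilibrium. Among dynamic models of fairness, \citet{MOS}, \citet{HK} and \citet{PSDZ} study repeated selection from two groups, the last two with limited capacity. These works, like \citet{AAKRZ}, fix the division along which inequality may arise. We are not aware of an earlier description of the stable divisions among many overlapping ones. Section~\ref{sec:interventions} is a dynamic counterpart to the fairness gerrymandering of \citet{KNRW}.

Two lines of mathematical work are especially close to ours. The first proves instability by differentiating a steady state. \citet{CH} and \citet{Matano} used this idea to rule out stable patterns for scalar reaction-diffusion equations on convex domains. In Gaussian space, \citet{MR} and \citet{HT} used translations as eigenfunctions of a second variation, and \citet{Heilman} proved that half spaces are the only locally stable sets for noise stability. We take from these papers both the choice of test function and the observation that a volume constraint removes only one direction. For discrete traits the eigenfunction identity fails, and so do these conclusions: Theorem~\ref{thm:lower} gives stable states that are neither constant nor of half-space form. Our contribution is to bound the error in the identity independently of the dimension, and to derive the structure that results.

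The second is the analysis of Boolean functions \citep{OD}. Applying hypercontractivity to discrete derivatives is due to \citet{KKL}. \citet{Friedgut} used it to show that Boolean functions of bounded total influence are \emph{close} to functions of few coordinates. Our conclusion is exact and comes from stability. The final counting step and the use of the address function follow the treatment of low-degree functions by \citet{NS}. \citet{MNe} describe low-influence functions whose noise stability is nearly optimal, whereas we assume no global optimality. Finally, the self-predicting functions of \citet{WS} correspond to fixed points of our dynamics when the update rule is a step function. They include majority on any odd number of coordinates, in line with the growth of our bound with the steepness of the rule.

\section{Preliminaries}

\begin{definition}[Stable fixed points]
A fixed point of a differentiable map is \emph{stable} if the Jacobian at that point has no eigenvalue of modulus greater than $1$.
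\end{definition}

This is a weak requirement, since it allows eigenvalues of modulus exactly $1$.

Let $\Omega=\{0,1\}^d$, with independent coordinates $z_i$ of mean $p_i$. Expectations, variances, inner products and norms of functions on $\Omega$ refer to this distribution, and $\|\cdot\|$ means $\|\cdot\|_2$. Each coordinate has a \emph{heritability} $r_i$.

\begin{assumption}\label{ass:traits}
Throughout the paper, $p\le p_i\le 1-p$ and $0<r_i\le r$ for all $i$, where $0<p\le 1/2$ and $r<1$.
\end{assumption}

Given $z$, form $z'$ by independently keeping each $z_i$ with probability $r_i$ and otherwise redrawing it from its marginal distribution. Define $Ph(z)=\E[h(z')\mid z]$. Let $s_i=\sqrt{p_i(1-p_i)}$ and $\chi_i=(z_i-p_i)/s_i$, and note that $s_i^2\ge p/2$. The products $\chi_I=\prod_{i\in I}\chi_i$ form an orthonormal basis. We write $\hat h(I)=\ip{h}{\chi_I}$. Since $P\chi_I=(\prod_{i\in I}r_i)\chi_I$, the operator $P$ is self-adjoint with eigenvalues in $(0,1]$.

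The \emph{effect} of trait $i$ on $h$ is the function $\Delta_ih(z)=h(z^{i\to1})-h(z^{i\to0})$, where $z^{i\to c}$ is $z$ with coordinate $i$ set to $c$. We say that $h$ \emph{depends on} trait $i$ if $\Delta_ih$ is not identically zero. From $s_i\Delta_ih=\sum_{I\ni i}\hat h(I)\chi_{I\setminus\{i\}}$ and $kr^{2k}\le r+\dots+r^k\le 1/(1-r)$ we get
\begin{equation}\label{eq:basic}
\Delta_iPh=r_iP\Delta_ih
\qquad\text{and}\qquad
\sum_i s_i^2\|\Delta_iPh\|^2\le\sum_I|I|r^{2|I|}\hat h(I)^2\le\frac{\Var(h)}{1-r}.
\end{equation}

We use three known results.

\begin{fact}[Hypercontractivity; \citealp{Gross,DSC}]\label{fact:hyper}
There is $c_p>0$, depending only on $p$, such that $\|Ph\|_{m'}\le\|h\|_m$ for all $h$ whenever $2\le m\le m'$ and $m'-1\le r^{-c_p}(m-1)$. One may take $c_{1/2}=2$.
\end{fact}

\begin{fact}[{\citealp[Theorem 2.9]{ABS}}]\label{fact:loj}
Let $V$ be real analytic on an open subset of a Euclidean space, and let the sequence $(a^t)$ stay in a compact subset of that set. Suppose that for some $c,C>0$ and all $t$,
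\[
V(a^{t+1})-V(a^t)\ge c\|a^{t+1}-a^t\|^2
\qquad\text{and}\qquad
\|\nabla V(a^{t+1})\|\le C\|a^{t+1}-a^t\|.
\]
Then $(a^t)$ converges.
\end{fact}

\begin{fact}[{\citealp[Theorem 2]{Lee}}]\label{fact:saddle}
Consider a $C^1$ map from an open subset of a Euclidean space to itself whose Jacobian is everywhere invertible. The points whose orbits converge to a fixed point that is not stable form a set of Lebesgue measure zero.
\end{fact}

\section{Model}

Each generation is a continuum of applicants. An applicant has a profile $z\in\Omega$, and the applicants with a given profile form a population. At time $t$, a member of population $z$ has independent type $T\sim\cN(0,\gamma^2)$ and wealth $W\sim\cN(\mu^t(z),\sigma^2)$. The university knows these distributions. It sees $z$ and the score $S=\beta T+(1-\beta)W$, and gains $\alpha T+(1-\alpha)W-\tau$ from an admission. Here $\alpha,\beta\in[0,1]$.

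Within a population of mean wealth $x$, the posterior mean of $\alpha T+(1-\alpha)W$ is distributed as $\cN((1-\alpha)x,K^{-2})$, where
\[
K=\frac{\sqrt{\beta^2\gamma^2+(1-\beta)^2\sigma^2}}{\alpha\beta\gamma^2+(1-\alpha)(1-\beta)\sigma^2}.
\]
We assume that the denominator is positive and that $\alpha<1$. (For $\alpha=1$, all populations are admitted at the same rate.) Let $\Phi$ and $\phi$ be the standard Gaussian distribution function and density, and put
\[
\kappa=(1-\alpha)K,\qquad \theta=\frac{\tau}{1-\alpha},\qquad \Gamma=\frac{\kappa}{\sqrt{2\pi}},\qquad \Psi(y)=\frac1\kappa\int_0^y\Phi^{-1}(u)\,du .
\]
Admitting the best fraction $y$ of this population yields $(1-\alpha)[y(x-\theta)-\Psi(y)]$ per applicant. Note that $\Psi''\ge1/\Gamma$, with equality only at $1/2$.

Let $a^t(z)$ be the admitted fraction of population $z$. Every applicant has one child, whose profile is obtained from the parent's by the redrawing procedure above. The mean wealth of a population is the fraction of its members whose parent was admitted. The joint law of the parent's and child's profiles is symmetric, so
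\[
\mu^{t+1}=Pa^t .
\]
The initial state $\mu^0\in[0,1]^\Omega$ is arbitrary. The university maximizes its current gain, in one of two regimes.

\paragraph{Fixed threshold} The university takes everyone whose expected gain is nonnegative. Then
\begin{equation}\label{eq:fixed}
\mu^{t+1}=Pf(\mu^t),\qquad f(x)=\Phi(\kappa(x-\theta)),
\end{equation}
with $f$ applied pointwise. This $f$ is the update rule of \citet{AAKRZ}, whose model is the boundary case $d=1$, $r_1=1$. It satisfies $|f'|\le\Gamma$ and $|f''|\le\kappa^2$ for every $\theta$.

\paragraph{Fixed capacity} The university fills a fixed number of seats, so that $\E[a^t]=q$ for a given $q\in(0,1)$. Then \eqref{eq:fixed} holds with $\theta$ replaced by the value that fills the seats at time $t$.

\medskip
In both regimes $a^t=A(\mu^t)$, where
\begin{equation}\label{eq:alloc}
A(\mu)=\arg\max\left\{\ip{a}{\mu-\theta}-\E[\Psi(a)] \;:\; a\in[0,1]^\Omega,\ a-q\in U\right\}
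\end{equation}
for a linear space $U$ of functions. With a fixed threshold, $U=\reals^\Omega$ and $q\in(0,1)$ plays no role. With a fixed capacity, $U$ is the space of mean-zero functions. Parity constraints will give a third choice of $U$.

\section{Wealth Dynamics and Their Stable Fixed Points}\label{sec:dynamics}

\subsection{Convergence of the Dynamics}

We first show that stable fixed points are the long-run outcomes of the model.

\begin{theorem}\label{thm:conv}
For any linear space $U$, consider the dynamics $\mu^{t+1}=PA(\mu^t)$.
\begin{enumerate}
\item A fixed point $\mu$ is stable if and only if, with $g=1/\Psi''(A(\mu))$,
\begin{equation}\label{eq:second}
\ip{b}{Pb}\le\E[b^2/g]\qquad\text{for all }b\in U.
\end{equation}
\item Every trajectory converges to a fixed point. For Lebesgue-almost every $\mu^0\in[0,1]^\Omega$, the limit is stable.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
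The potential
\begin{equation}\label{eq:potential}
V(a)=\tfrac12\ip{a}{Pa}-\theta\,\E[a]-\E[\Psi(a)]
\end{equation}
increases along trajectories, and \eqref{eq:second} is its second-order condition. Potentials of this kind are standard for analog neural networks \citep{MW}. Facts~\ref{fact:loj} and~\ref{fact:saddle} then apply. Appendix~\ref{app:conv} contains the details.
\end{proof}

\subsection{The Case of a Fixed Threshold}

In this subsection, $f:[0,1]\to[0,1]$ is an arbitrary $C^2$ function, not necessarily increasing, and $\Gamma,L>0$ are any bounds on $|f'|$ and $|f''|$. Set
\[
n=\left\lceil\frac{\ln3}{c_p\ln(1/r)}\right\rceil,\qquad B=\frac{L\,\Gamma^{2n}}{1-r}.
\]
Neither number depends on $d$.

\begin{theorem}\label{thm:junta}
Let $\mu$ be a stable fixed point of $\mu\mapsto Pf(\mu)$. For every trait $i$, either $\Delta_i\mu$ is identically zero or $\|\Delta_i\mu\|\ge1/B$. The number of traits on which $\mu$ depends is at most
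\[
N=\frac{L^2\,\Gamma^{4n}}{2p(1-r)^3}\le\exp\left(\frac{C}{1-r}\right),
\]
where $C$ depends only on $\Gamma$, $L$ and $p$.
\end{theorem}

The Jacobian at a fixed point $\mu$ is the operator $Mv=P(gv)$, where $g=f'(\mu)$. We study it in the inner product $\ip{u}{v}_*=\ip{u}{P^{-1}v}$. Since $\ip{u}{Mv}_*=\E[guv]$, the operator $M$ is self-adjoint for this inner product, whatever the sign of $g$. Let $\Pi$ be the $*$-orthogonal projection onto the span of the eigenvectors of $M$ with eigenvalue greater than $1$. The next lemma shows that the effect of a weak trait lies almost entirely in this unstable subspace.

\begin{lemma}\label{lem:key}
If $\mu=Pf(\mu)$, then every trait $i$ satisfies
\[
\|\Delta_i\mu-\Pi\Delta_i\mu\|\le B\,\|\Delta_i\mu\|^2 .
\]
\end{lemma}

\begin{proof}
Write $v=\Delta_i\mu$, and let
\[
g_i(z)=\int_0^1f'\big(\mu(z^{i\to0})+u\,v(z)\big)\,du
\]
be the average slope of $f$ across the gap $v(z)$. Then $\Delta_if(\mu)=g_iv$ and $|g_i|\le\Gamma$. Since $\mu(z)$ is an endpoint of the interval over which we average, $|g-g_i|\le L|v|$. Applying $\Delta_i$ to $\mu=Pf(\mu)$ and using \eqref{eq:basic} gives
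\begin{equation}\label{eq:diff}
v=r_iP(g_iv).
\end{equation}

We first show that $v$ cannot be concentrated on a small set of profiles. Let $m_j=1+r^{-jc_p}$, so that $m_0=2$ and $m_n\ge4$. By \eqref{eq:diff} and Fact~\ref{fact:hyper}, $\|v\|_{m_{j+1}}\le\|g_iv\|_{m_j}\le\Gamma\|v\|_{m_j}$. After $n$ steps,
\begin{equation}\label{eq:four}
\|v\|_4\le\Gamma^n\|v\|.
\end{equation}

Next, let $e=(g-g_i)v$. By \eqref{eq:diff}, $Mv-v/r_i=Pe$. The eigenvalues of $P$ lie in $(0,1]$, so $\|Pe\|_*^2=\ip{Pe}{e}\le\|e\|^2$. With $|e|\le Lv^2$ and \eqref{eq:four}, this gives
\[
\|Mv-v/r_i\|_*\le L\|v\|_4^2\le L\,\Gamma^{2n}\|v\|^2 .
\]

Finally, expand $v$ in a $*$-orthonormal eigenbasis of $M$. Every eigenvalue that is at most $1$ lies at distance at least $1/r_i-1\ge1-r$ from $1/r_i$. Hence
\[
\|Mv-v/r_i\|_*\ge(1-r)\|v-\Pi v\|_*\ge(1-r)\|v-\Pi v\| .
\]
The last two displays prove the lemma.
\end{proof}

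\begin{proof}[Proof of Theorem~\ref{thm:junta}]
Stability gives $\Pi=0$, so Lemma~\ref{lem:key} reads $\|\Delta_i\mu\|\le B\|\Delta_i\mu\|^2$. This is the first statement. Each trait on which $\mu$ depends therefore contributes at least $p/(2B^2)$ to $\sum_is_i^2\|\Delta_i\mu\|^2$. By \eqref{eq:basic}, this sum is at most $\Var(f(\mu))/(1-r)\le1/(4(1-r))$. So there are at most $B^2/(2p(1-r))=N$ such traits. The exponential bound follows from $\ln(1/r)\ge1-r$.
\end{proof}

Together with Theorem~\ref{thm:conv}, this describes the long run in the Gaussian model.

\begin{corollary}
Under the dynamics \eqref{eq:fixed}, for almost every $\mu^0$, mean wealth converges to a function of at most $N$ traits, where $N$ depends only on $\kappa$, $p$ and $r$.
\end{corollary}

\begin{remark}
Stability is needed. In \eqref{eq:fixed}, take $\theta=p_i=1/2$ and $r_i=r$ with $\Gamma r>1$. For small $\delta>0$, the allocation $a^0=\frac12+\delta\sum_i\chi_i$ has larger potential than the constant $\frac12$. The dynamics preserve symmetry under permutations of the traits, as well as the identity $a(\mathbf 1-z)=1-a(z)$. The limit is thus symmetric and nonconstant, so it depends on all $d$ traits.
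\end{remark}

We now show that the exponential dependence on $1/(1-r)$ is correct. Call $f$ \emph{bistable} if it has fixed points $0<x_-<x_+<1$ with $|f'(x_\pm)|<1$. The Gaussian rule is bistable when, for example, $\theta=1/2$ and $\kappa>\sqrt{2\pi}$.

\begin{theorem}\label{thm:lower}
For every bistable $f$ there is $c>0$ with the following property. If all heritabilities equal $r$, and $k\ge1$ satisfies $k+1\le c/(1-r)$ and $k+2^k\le d$, then $\mu\mapsto Pf(\mu)$ has a stable, locally attracting fixed point that depends on at least $k+2^k$ traits.
\end{theorem}

\begin{proof}
Choose $\lambda<1$ and $0<\eta<(x_+-x_-)/2$ such that the intervals $[x_\pm-\eta,x_\pm+\eta]$ lie in $(0,1)$ and $|f'|\le\lambda$ on both. Let $c=(1-\lambda)\eta$. Read the first $k$ traits as the address of one of the next $2^k$ traits. Set $h(z)=x_+$ if the addressed trait equals $1$, and $h(z)=x_-$ otherwise. Then $f(h)=h$, and $h$ depends on $k+2^k$ traits. At any profile, the value of $h$ can change only if one of $k+1$ specific traits is redrawn. Hence $\|Ph-h\|_\infty\le(k+1)(1-r)\le c$.

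If $\|\mu-h\|_\infty\le\eta$, then
\[
\|Pf(\mu)-h\|_\infty\le\|f(\mu)-f(h)\|_\infty+\|Ph-h\|_\infty\le\lambda\eta+c=\eta .
\]
So the update maps this ball to itself, and it is a $\lambda$-contraction there. At its fixed point the Jacobian has sup-norm at most $\lambda$, so the fixed point is stable and locally attracting. Because $2\eta<x_+-x_-$, it depends on every trait on which $h$ depends.
\end{proof}

\subsection{The Case of a Fixed Capacity}

We return to the Gaussian model and fix the number of seats. For a set $J$ of traits, let $z_J$ be the restriction of $z$ to $J$. Markers alone no longer account for inequality, even approximately.

\begin{claim}\label{clm:index}
Let $p_i=r_i=1/2$ for all $i$, and let $q=\Phi(-1/\sqrt3)$. For every $d\ge2$ and $\delta>0$ there is $\kappa\le6$ for which the fixed-capacity dynamics have a nonconstant stable fixed point $\mu$ with
\[
\Var\big(\E[\mu\mid z_J]\big)\le\left(\frac{|J|}{d}+\delta\right)\Var(\mu)\qquad\text{for every set of traits }J.
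\]
\end{claim}

Appendix~\ref{app:index} gives the proof. In that example, wealth is governed by the number of favored traits that a person carries. The next theorem shows that one such index is all that scarcity can add.

\begin{theorem}\label{thm:capacity}
For all $\varepsilon,\kappa_0>0$ there is $N=N(\varepsilon,\kappa_0,p,r)$ such that the following holds for every $d$, every $q\in(0,1)$ and every $\kappa\le\kappa_0$. If $\mu$ is a stable fixed point of the fixed-capacity dynamics, then there are a set $J$ of at most $N$ traits, real weights $(\omega_i)_{i\notin J}$ and a function $H$ such that
\[
\E\Big[\Big(\mu(z)-H\Big(z_J,\ \sum_{i\notin J}\omega_iz_i\Big)\Big)^2\Big]\le\varepsilon\Var(\mu).
\]
In particular, this holds for the limit of the dynamics from almost every $\mu^0$.
\end{theorem}

\begin{proof}[Proof Sketch]
The capacity constraint is one linear condition, so stability forces $\Pi$ to have rank at most one. By Lemma~\ref{lem:key}, the effects of all weak traits are then close to multiples of a single function. The error in the lemma is quadratic, so it stays small when summed over any number of traits. It remains to show that a function whose discrete gradient points nearly in a fixed direction is close to a function of the corresponding linear form. We do this, and complete the proof, in Appendix~\ref{app:capacity}.
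\end{proof}

\section{Interventions To Equalize Long Term Wealth}\label{sec:interventions}

A regulator could remove inequality by requiring the same admission rate in all $2^d$ populations. We now ask how much less is enough. For $0\le k<d$, say that admissions satisfy \emph{parity of order $k$} at capacity $q$ if $\E[a\mid z_I]=q$ for every set $I$ of at most $k$ traits. Order $0$ is the capacity constraint alone, and order $1$ is demographic parity for each trait separately. In every generation the university maximizes its gain subject to these constraints. This is \eqref{eq:alloc} with
\[
U=\operatorname{span}\{\chi_I:|I|>k\}.
\]

\begin{theorem}\label{thm:parity}
In the Gaussian model, let $\Gamma=\kappa/\sqrt{2\pi}$, order the traits so that $r_1\ge\dots\ge r_d$, and let $\rho=r_1r_2\cdots r_{k+1}$. Impose parity of order $k$ at capacity $q$.
\begin{enumerate}
\item If $\Gamma\rho\le1$, then every trajectory converges to the constant $q$, and $\|\mu^t-q\|\le(\Gamma\rho)^t\|\mu^0-q\|$.
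\item If $\Gamma\rho>\exp(\Phi^{-1}(q)^2/2)$, then from almost every $\mu^0$ the dynamics converge to a nonconstant state, in which every group defined by at most $k$ traits nevertheless has mean wealth $q$.
\end{enumerate}
Thus equality is reached from every initial state and at every capacity if and only if $\Gamma\rho\le1$.
\end{theorem}

\begin{proof}
Let $a=A(\mu)$ and $b=a-q\in U$. The first-order condition of \eqref{eq:alloc} is that $\Psi'(a)-\mu+\theta$ is orthogonal to $U$ (see Appendix~\ref{app:conv}). Since $b$ has mean zero,
\[
\frac{\|b\|^2}{\Gamma}\le\ip{\Psi'(a)-\Psi'(q)}{b}=\ip{\mu-q}{b}\le\|\mu-q\|\,\|b\|,
\]
and the first inequality is strict unless $b=0$. On $U$, the operator $P$ has norm $\rho$. Therefore
\[
\|PA(\mu)-q\|=\|Pb\|\le\Gamma\rho\,\|\mu-q\|,
\]
with strict inequality unless $\mu=q$. This gives the rate. It also shows that $q$ is the only fixed point when $\Gamma\rho\le1$, so Theorem~\ref{thm:conv} completes the first part.

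For the second part, the only constant fixed point is $q$. There, $g=\Gamma\exp(-\Phi^{-1}(q)^2/2)$. The function $b=\chi_{\{1,\dots,k+1\}}$ lies in $U$ and has $\ip{b}{Pb}=\rho>1/g=\E[b^2/g]$. So $q$ is not stable, and by Theorem~\ref{thm:conv} almost every trajectory has a nonconstant limit $\mu$. As $P$ preserves $U$, we have $\mu-q\in U$, which is the statement about group means. Taking $q=1/2$ gives the final equivalence.
\end{proof}

Parity of order $k$ therefore suffices as soon as $k+1\ge\ln\Gamma/\ln(1/r)$, no matter how many traits the university observes. Below the threshold of Theorem~\ref{thm:parity}, and at capacities near $1/2$, inequality persists across intersections of traits, where an audit of the protected groups does not detect it.

\begin{thebibliography}{99}

\bibitem[Acharya et~al.(2022)]{AAKRZ}
K.~Acharya, E.~R. Arunachaleswaran, S.~Kannan, A.~Roth, and J.~Ziani. Wealth dynamics over generations: Analysis and interventions. arXiv:2209.07375, 2022.

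\bibitem[Arrow(1973)]{Arrow}
K.~J. Arrow. The theory of discrimination. In \emph{Discrimination in Labor Markets}. Princeton University Press, 1973.

\bibitem[Attouch et~al.(2013)]{ABS}
H.~Attouch, J.~Bolte, and B.~F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. \emph{Mathematical Programming}, 137, 2013.

\bibitem[Bowles et~al.(2014)]{BLS}
S.~Bowles, G.~C. Loury, and R.~Sethi. Group inequality. \emph{Journal of the European Economic Association}, 12, 2014.

\bibitem[Casten and Holland(1978)]{CH}
R.~G. Casten and C.~J. Holland. Instability results for reaction diffusion equations with Neumann boundary conditions. \emph{Journal of Differential Equations}, 27, 1978.

\bibitem[Coate and Loury(1993)]{CL}
S.~Coate and G.~C. Loury. Will affirmative-action policies eliminate negative stereotypes? \emph{American Economic Review}, 83, 1993.

\bibitem[Diaconis and Saloff-Coste(1996)]{DSC}
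P.~Diaconis and L.~Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. \emph{Annals of Applied Probability}, 6, 1996.

\bibitem[Friedgut(1998)]{Friedgut}
E.~Friedgut. Boolean functions with low average sensitivity depend on few coordinates. \emph{Combinatorica}, 18, 1998.

\bibitem[Gross(1975)]{Gross}
L.~Gross. Logarithmic Sobolev inequalities. \emph{American Journal of Mathematics}, 97, 1975.

\bibitem[Heidari and Kleinberg(2021)]{HK}
H.~Heidari and J.~Kleinberg. Allocating opportunities in a dynamic model of intergenerational mobility. In \emph{FAccT}, 2021.

\bibitem[Heilman(2021)]{Heilman}
S.~Heilman. A variational proof of robust Gaussian noise stability. arXiv:2108.04950, 2021.

\bibitem[Heilman and Tarter(2021)]{HT}
S.~Heilman and A.~Tarter. Three candidate plurality is stablest for small correlations. \emph{Forum of Mathematics, Sigma}, 9, 2021.

\bibitem[Kahn et~al.(1988)]{KKL}
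J.~Kahn, G.~Kalai, and N.~Linial. The influence of variables on Boolean functions. In \emph{FOCS}, 1988.

\bibitem[Kearns et~al.(2018)]{KNRW}
M.~Kearns, S.~Neel, A.~Roth, and Z.~S. Wu. Preventing fairness gerrymandering: Auditing and learning for subgroup fairness. In \emph{ICML}, 2018.

\bibitem[Lee et~al.(2019)]{Lee}
J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan, and B.~Recht. First-order methods almost always avoid strict saddle points. \emph{Mathematical Programming}, 176, 2019.

\bibitem[Mailath and Postlewaite(2006)]{MP}
G.~J. Mailath and A.~Postlewaite. Social assets. \emph{International Economic Review}, 47, 2006.

\bibitem[Marcus and Westervelt(1989)]{MW}
C.~M. Marcus and R.~M. Westervelt. Dynamics of iterated-map neural networks. \emph{Physical Review A}, 40, 1989.

\bibitem[Matano(1979)]{Matano}
H.~Matano. Asymptotic behavior and stability of solutions of semilinear diffusion equations. \emph{Publications of the Research Institute for Mathematical Sciences}, 15, 1979.

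\bibitem[McGonagle and Ross(2015)]{MR}
M.~McGonagle and J.~Ross. The hyperplane is the only stable, smooth solution to the isoperimetric problem in Gaussian space. \emph{Geometriae Dedicata}, 178, 2015.

\bibitem[Moro and Norman(2004)]{MN}
A.~Moro and P.~Norman. A general equilibrium model of statistical discrimination. \emph{Journal of Economic Theory}, 114, 2004.

\bibitem[Mossel and Neeman(2012)]{MNe}
E.~Mossel and J.~Neeman. Robust optimality of Gaussian noise stability. arXiv:1210.4126, 2012.

\bibitem[Mouzannar et~al.(2019)]{MOS}
H.~Mouzannar, M.~I. Ohannessian, and N.~Srebro. From fair decision making to social equality. In \emph{FAT*}, 2019.

\bibitem[Nisan and Szegedy(1994)]{NS}
N.~Nisan and M.~Szegedy. On the degree of Boolean functions as real polynomials. \emph{Computational Complexity}, 4, 1994.

\bibitem[O'Donnell(2014)]{OD}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

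\bibitem[P\k{e}ski and Szentes(2013)]{PS}
M.~P\k{e}ski and B.~Szentes. Spontaneous discrimination. \emph{American Economic Review}, 103, 2013.

\bibitem[Phelps(1972)]{Phelps}
E.~S. Phelps. The statistical theory of racism and sexism. \emph{American Economic Review}, 62, 1972.

\bibitem[Pokharel et~al.(2025)]{PSDZ}
G.~Pokharel, D.~Sen, S.~Das, and J.~Ziani. Fixed points and stochastic meritocracies: A long-term perspective. arXiv:2510.07478, 2025.

\bibitem[Weinberger and Shayevitz(2018)]{WS}
N.~Weinberger and O.~Shayevitz. Self-predicting Boolean functions. arXiv:1801.04103, 2018.

\end{thebibliography}

\appendix

\section{Omitted Proofs for Section~\ref{sec:dynamics}: Stable Fixed Points}

\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

If $U=\{0\}$ there is nothing to prove. Otherwise let $\cA=(0,1)^\Omega\cap(q+U)$, an open subset of the affine space $q+U$. The objective in \eqref{eq:alloc} is strongly concave, the constant $q$ is feasible, and $\Psi'$ tends to $-\infty$ at $0$ and to $+\infty$ at $1$. So for every $\mu\in\reals^\Omega$ the maximizer $a$ is unique and lies in $\cA$, where it is characterized by
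\begin{equation}\label{eq:foc}
\Psi'(a)-\mu+\theta\perp U .
\end{equation}
By the implicit function theorem, $A$ is smooth. With $g=1/\Psi''(a)$, its derivative $DA$ sends $v$ to the unique $b\in U$ such that $b/g-v\perp U$.

\paragraph{Stability} The nonzero eigenvalues of the Jacobian $P\circ DA$ are those of $DA\circ P$ restricted to $U$. For $b,b'\in U$,
\[
\E\big[(DA\,Pb)\,b'/g\big]=\ip{Pb}{b'}.
\]
So this restriction is self-adjoint and positive definite for the inner product $\E[bb'/g]$. Its eigenvalues are all at most $1$ exactly when \eqref{eq:second} holds.

\paragraph{Convergence} Let $\delta=a^{t+1}-a^t$. The allocation $a^{t+1}$ maximizes the $(1/\Gamma)$-strongly concave function $O(a)=\ip{a}{Pa^t-\theta}-\E[\Psi(a)]$ on $\cA$. Hence
\[
V(a^{t+1})-V(a^t)=O(a^{t+1})-O(a^t)+\tfrac12\ip{\delta}{P\delta}\ge\frac{\|\delta\|^2}{2\Gamma}.
\]
The gradient of $V$ on $\cA$ at $a^{t+1}$ is the projection onto $U$ of $Pa^{t+1}-\theta-\Psi'(a^{t+1})$. By \eqref{eq:foc} this is the projection of $P\delta$, so its norm is at most $\|\delta\|$. All iterates lie in the compact set $A([0,1]^\Omega)\subset\cA$, and $V$ is real analytic on $\cA$. By Fact~\ref{fact:loj}, $a^t$ converges. Thus $\mu^{t+1}=Pa^t$ converges, and its limit is a fixed point by continuity.

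\paragraph{Almost every limit is stable} The map $A\circ P$ sends $\cA$ to itself. Its Jacobian is everywhere invertible, since the positive definiteness shown above holds at every point. If $\mu^t$ converges to a fixed point that is not stable, then $a^t$ converges to a fixed point of $A\circ P$ that is not stable. By Fact~\ref{fact:saddle}, $a^0$ then belongs to a fixed null subset of $\cA$. Finally, $DA$ maps onto $U$, because it sends $b/g$ to $b$ for each $b\in U$. So $A$ is a submersion, and the preimage of a null set under $A$ is null. \qed

\subsection{Proof of Claim~\ref{clm:index}}\label{app:index}

We construct a local maximizer $a$ of $V$ on $\cA$. By \eqref{eq:foc} and \eqref{eq:second}, $\mu=Pa$ is then a stable fixed point. The dimension $d$ is fixed in this proof, and implicit constants may depend on it.

Let $u=-1/\sqrt3$ and $\phi_0=\phi(u)$. For small $\zeta\ge0$, choose $\kappa$ so that $\Psi''(q)=1/(\kappa\phi_0)$ equals $\frac12-\zeta$. As $\zeta\to0$, $\kappa$ tends to $2/\phi_0<6$. Differentiating $\Phi^{-1}$ gives
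\[
\Psi'''(q)=\Psi''(q)\frac{u}{\phi_0},\qquad \Psi''''(q)=\Psi''(q)\frac{1+2u^2}{\phi_0^2}.
\]
Write $a=q+b$ with $b=\ell+y$, where $\ell=\sum_iw_i\chi_i$ and $y$ is spanned by the $\chi_I$ with $|I|\ge2$. Let $|w|$ be the Euclidean norm of $w$. Then
\[
V(a)-V(q)=\frac\zeta2|w|^2-\frac12\ip{y}{(\Psi''(q)\Id-P)y}-\frac{\Psi'''(q)}6\E[b^3]-\frac{\Psi''''(q)}{24}\E[b^4]+O(\|b\|^5).
\]
On the space containing $y$, the operator $\Psi''(q)\Id-P$ is at least $\frac14-\zeta$, and it equals $\frac14-\zeta$ on the terms with $|I|=2$. So $V$ is strongly concave in $y$ on a neighborhood of $b=0$ that does not depend on small $\zeta$. By the implicit function theorem, for small $w$ and $\zeta$ it has a unique maximizer $y(w,\zeta)$ near $0$. There is no quadratic term coupling $w$ and $y$, so $y(w,\zeta)=O(|w|^2)$.

We have $\E[\ell^3]=0$ and $\E[\ell^4]=3|w|^4-2\sum_iw_i^4$. The function $\ell^2-|w|^2$ contains only terms with $|I|=2$, and has squared norm $2(|w|^4-\sum_iw_i^4)$. Up to fourth order in $w$, the only term coupling $w$ and $y$ is $-\frac12\Psi'''(q)\E[\ell^2y]$. Maximizing $V(a)-V(q)$ over $y$ therefore gives
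\[
\widetilde V(w)=\frac\zeta2|w|^2+\frac{\Psi'''(q)^2}{1-4\zeta}\Big(|w|^4-\sum_iw_i^4\Big)-\frac{\Psi''''(q)}{24}\Big(3|w|^4-2\sum_iw_i^4\Big)+O(|w|^5).
\]
At $\zeta=0$, we have $\Psi'''(q)^2=12/(144\phi_0^2)$ and $\Psi''''(q)/24=5/(144\phi_0^2)$. Hence
\[
\widetilde V(w)=\frac\zeta2|w|^2-\frac{3|w|^4+2\sum_iw_i^4}{144\phi_0^2}+O\big(\zeta|w|^4+|w|^5\big).
\]

Let $w$ maximize $\widetilde V$ over a sufficiently small fixed ball, and let $\zeta\downarrow0$. Since $\widetilde V(w)\ge0$, we have $|w|=O(\sqrt\zeta)$. So $w$ is interior, and $a=q+\ell+y(w,\zeta)$ is a local maximizer of $V$. Every limit point of $w/\sqrt\zeta$ maximizes
\[
\frac{|x|^2}2-\frac{3|x|^4+2\sum_ix_i^4}{144\phi_0^2}
\]
over $x\in\reals^d$. Such a maximizer is nonzero and minimizes $\sum_ix_i^4$ given $|x|$, so its coordinates have equal absolute values. Since $\mu=q+\ell/2+O(\zeta)$, the ratio $\Var(\E[\mu\mid z_J])/\Var(\mu)$ tends to $|J|/d$ for every $J$. \qed

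\subsection{Proof of Theorem~\ref{thm:capacity}}\label{app:capacity}

We begin with two lemmas about functions on $\Omega$. Write $D_i=s_i\Delta_i$. Split the traits into sets $J$ and $R$, and let $w\in\reals^R$ be a unit vector. Define
\[
h_k=\sum_{I:\,|I\cap R|=k}\hat h(I)\chi_I,\qquad
\ell=\sum_{i\in R}w_i\chi_i,\qquad
e_k=\sum_{I\subseteq R,\ |I|=k}\ \prod_{i\in I}w_i\chi_i .
\]
In particular, $h_0=\E[h\mid z_J]$.

\begin{lemma}\label{lem:ridge}
For any functions $h$ and $\xi$ on $\Omega$, there are functions $c_k$ of $z_J$ with $\|c_k\|^2\le k!\,\|h_k\|^2$ and
\[
\sum_{k\ge1}\|h_k-c_ke_k\|^2\le\sum_{i\in R}\|D_ih-w_i\xi\|^2 .
\]
\end{lemma}

\begin{proof}
Write $h=\sum_{I\subseteq R}h^I\chi_I$, where each $h^I$ is a function of $z_J$. Let $X_k$ be the symmetric array indexed by $R^k$ whose entry at $(i_1,\dots,i_k)$ is $h^{\{i_1,\dots,i_k\}}$ if the indices are distinct, and $0$ otherwise. Define $Y_k$ from $\xi$ in the same way. The squared norm of an array is the sum of the squared $L^2$ norms of its entries, so $\|X_k\|^2=k!\,\|h_k\|^2$. The coefficient of $\chi_I$ in $D_ih$ is $h^{I\cup\{i\}}$ if $i\notin I$, and $0$ otherwise. Therefore
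\begin{equation}\label{eq:arrays}
\sum_{i\in R}\|D_ih-w_i\xi\|^2=\sum_{k\ge1}\frac{\|X_k-w\otimes Y_{k-1}\|^2}{(k-1)!}.
\end{equation}

Let $Q_j$ act on arrays by projecting the $j$th index onto $w$. These are commuting orthogonal projections, so $\Id-Q_1\cdots Q_k\preceq\sum_j(\Id-Q_j)$. By the symmetry of $X_k$,
\[
\|X_k-Q_1\cdots Q_kX_k\|^2\le k\,\|X_k-Q_1X_k\|^2\le k\,\|X_k-w\otimes Y_{k-1}\|^2 .
\]
Now $Q_1\cdots Q_kX_k=c_kw^{\otimes k}$ for a function $c_k$ of $z_J$ with $\|c_k\|\le\|X_k\|$. The entries with distinct indices contribute exactly $k!\,\|h_k-c_ke_k\|^2$ to the left side. Divide by $k!$, sum over $k$, and apply \eqref{eq:arrays}.
\end{proof}

The second lemma is a form of the classical approximation of elementary symmetric polynomials by Hermite polynomials.

\begin{lemma}\label{lem:newton}
For each $k\ge1$ there is a polynomial $F_k$ in one variable such that $\|e_k-F_k(\ell)\|\to0$ as $\max_i|w_i|\to0$, at a rate that depends only on $k$ and $p$.
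\end{lemma}

\begin{proof}
Let $\bar w=\max_i|w_i|$ and $\pi_j=\sum_{i\in R}(w_i\chi_i)^j$. By Newton's identities, $e_k$ is a fixed polynomial in $\pi_1=\ell,\pi_2,\dots,\pi_k$. Let $F_k(\ell)$ be its value at $(\ell,1,0,\dots,0)$. Since $\chi_i^2\le1/p$,
\[
0\le\pi_2\le1/p,\qquad \E[\pi_2]=1,\qquad \Var(\pi_2)\le\bar w^2/p,\qquad |\pi_j|\le\bar w\,p^{-j/2}\quad(j\ge3).
\]
Thus $|e_k-F_k(\ell)|\le C(k,p)(1+|\ell|)^k(|\pi_2-1|+\bar w)$ and $\E[(\pi_2-1)^4]\le\bar w^2/p^3$. By Hoeffding's inequality, each moment of $\ell$ is bounded in terms of its order and $p$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

We now prove the theorem. Let $\mu$ be a stable fixed point and $\nu=\Var(\mu)\le1$. We may assume $\nu>0$. By \eqref{eq:foc}, $\mu=Pf(\mu)$ for $f(x)=\Phi(\kappa(x-\theta'))$ and some $\theta'$, and $g=f'(\mu)$ is the function appearing in \eqref{eq:second}. Apply Lemma~\ref{lem:key} to this $f$ with the bounds $\Gamma=\kappa_0/\sqrt{2\pi}$ and $L=\kappa_0^2$. The resulting $B$ depends only on $\kappa_0$, $p$ and $r$.

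\paragraph{Step 1: $\Pi$ has rank at most one} Otherwise its range contains some $v\ne0$ with $\E[gv]=0$. The function $b=gv$ then lies in $U$. All eigenvalues of $M$ on the range of $\Pi$ exceed $1$, so
\[
\ip{b}{Pb}=\ip{Mv}{Mv}_*>\ip{v}{Mv}_*=\E[b^2/g].
\]
This contradicts \eqref{eq:second}. Hence there are a function $\xi$ and numbers $u_i$ with $\Pi D_i\mu=u_i\xi$ for all $i$. By Lemma~\ref{lem:key},
\[
\|D_i\mu-u_i\xi\|^2\le\frac{B^2}{s_i^2}\|D_i\mu\|^4\le\frac{2B^2}{p}\|D_i\mu\|^4 .
\]

\paragraph{Step 2: choosing the markers} Since $\Var(f(\mu))\le\Gamma^2\nu$, inequality \eqref{eq:basic} gives $\sum_i\|D_i\mu\|^2\le C_1\nu$ with $C_1=\Gamma^2/(1-r)$. Put $C_2=2B^2C_1/p$, and let $\eta>0$ satisfy $C_2\eta\le\varepsilon/9$. We impose one more condition on $\eta$ in Step 3. Define
\[
J=\{i:\|D_i\mu\|^2>\eta\nu\},
\]
and let $R$ be the remaining traits. Then $|J|\le C_1/\eta$, and
\begin{equation}\label{eq:tail}
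\sum_{i\in R}\|D_i\mu-u_i\xi\|^2\le\frac{2B^2}{p}\cdot\eta\nu\cdot C_1\nu\le C_2\eta\nu\le\frac{\varepsilon\nu}9 .
\end{equation}

If $\sum_{i\in R}\|D_i\mu\|^2\le\varepsilon\nu$, we are done with $H=\mu_0=\E[\mu\mid z_J]$, because this sum is at least $\|\mu-\mu_0\|^2$. Otherwise, let $|u|=(\sum_{i\in R}u_i^2)^{1/2}$. By \eqref{eq:tail} and the triangle inequality,
\[
|u|\,\|\xi\|\ge\tfrac23\sqrt{\varepsilon\nu}
\qquad\text{and}\qquad
|u_i|\,\|\xi\|\le(1+\sqrt{C_2})\sqrt{\eta\nu}\quad(i\in R).
\]
So the unit vector $w=(u_i/|u|)_{i\in R}$ satisfies
\begin{equation}\label{eq:smallw}
\max_i|w_i|\le\tfrac32(1+\sqrt{C_2})\sqrt{\eta/\varepsilon}.
\end{equation}

\paragraph{Step 3: building $H$} Fix $k_0\ge1$ with $\Gamma^2r^{2k_0}\le\varepsilon/9$. Apply Lemma~\ref{lem:ridge} to the functions $\mu$ and $|u|\xi$ to obtain $c_k$, and set
\[
H=\mu_0+\sum_{k=1}^{k_0}c_kF_k(\ell).
\]
This is a function of $z_J$ and of $\sum_{i\in R}\omega_iz_i$, where $\omega_i=w_i/s_i$. We have
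\[
\mu-H=\sum_{k>k_0}\mu_k+\sum_{k=1}^{k_0}(\mu_k-c_ke_k)+\sum_{k=1}^{k_0}c_k\big(e_k-F_k(\ell)\big).
\]
Since $\mu=Pf(\mu)$, the first sum has squared norm at most $r^{2k_0}\Var(f(\mu))\le\varepsilon\nu/9$. The terms of the second sum are orthogonal, so its squared norm is at most $\varepsilon\nu/9$ by Lemma~\ref{lem:ridge} and \eqref{eq:tail}. In the third sum, $c_k$ is independent of $e_k-F_k(\ell)$, and $\|c_k\|^2\le k!\,\nu$. Its norm is therefore at most
\[
\sqrt\nu\,\sum_{k=1}^{k_0}\sqrt{k!}\,\|e_k-F_k(\ell)\| .
\]
By Lemma~\ref{lem:newton} and \eqref{eq:smallw}, this is at most $\sqrt{\varepsilon\nu}/3$ once $\eta$ is small enough in terms of $\varepsilon$, $\kappa_0$, $p$ and $r$. For such $\eta$ we obtain $\|\mu-H\|^2\le\varepsilon\nu$, and we may take $N=C_1/\eta$. The statement about limits follows from Theorem~\ref{thm:conv}. \qed

\end{document}
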